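\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}

\newcounter{maincounter}
\newtheorem{theorem}[maincounter]{Theorem}
\newtheorem{prop}[maincounter]{Proposition}
\newtheorem{lemma}[maincounter]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[maincounter]{Example}

\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\d}{\hspace{1pt}\mathrm{d}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\mathbf{1}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random fields and empirical measures in $p$-variation with applications to multivariate recurrent events}
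\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp convergence rates in $p$-variation are obtained for averages of independent random fields with any number of parameters. For fields of bounded $q$-variation, $q<\min(p,2)$, with a moment of order $\min(p,2)$, the rates are those of the empirical distribution function on the line: $n^{(1-p)/p}$ for $p<2$, $(n^{-1}\log\log n)^{1/2}$ for $p=2$, and $n^{-1/2}$ for $p>2$. This leads to a classification on arbitrary sample spaces, with $p$-variation taken over the partitions generated by a class of sets. For an infinite class, empirical measures converge at exactly these worst-case rates if the star number of the class is finite, and they do not converge uniformly otherwise. As an application, an expansion with a remainder bound is derived for censored recurrent events on several time scales.
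\end{abstract}

\section{Introduction}

A Fr\'echet differentiable functional of a sample average has an expansion whose remainder can be read off from the norm of the error of that average. Norms of $p$-variation serve this purpose well on the real line, where integration is a bounded bilinear operation for $p<2$ and where the size of the error is known. By work of Dudley \cite{Dudley1992,Dudley1997} and Qian \cite{Qian1998}, the empirical distribution function of $n$ observations is at a distance of order
\begin{equation}\label{eq:rates}
\rho_p(n)=\begin{cases} n^{(1-p)/p}, & 1<p<2,\\ (\ell(n)/n)^{1/2}, & p=2,\\ n^{-1/2}, & p>2,\end{cases}
\end{equation}
from a continuous true distribution function, where $\ell(x)=\log\log\max(x,e^e)$. Aiming at estimators that depend on more complex observations, Overgaard \cite{Overgaard2019} extended the upper bound for $p<2$ to counting processes. That paper asks whether its moment and boundedness conditions are needed and whether more general random functions can be treated. All of these results concern functions of one variable, whereas paired lifetimes, marked events, and multiple time scales lead to functions of several.

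The purpose here is to determine how far the rates \eqref{eq:rates} extend. Theorem~\ref{thm:main} shows that they hold in every dimension, with no logarithmic loss, for arbitrary independent random fields of bounded $q$-variation, $q<\min(p,2)$, under a natural moment condition. Theorem~\ref{thm:star} shows that the Euclidean setting is essentially the most general one. On any sample space, the $p$-variation generated by an infinite class of sets either has exactly the rates \eqref{eq:rates} or admits no uniform law of large numbers. Which alternative holds is decided by the star number, a quantity introduced by Hanneke and Yang \cite{Hanneke2015} in the study of active learning.

For one variable and $p\neq2$, inequalities like those of Theorem~\ref{thm:main} can be deduced from the results of Pisier and Xu \cite{Pisier1987} on the type of certain interpolation spaces, and no novelty is claimed for that case. For multivariate empirical distribution functions, Vapnik--Chervonenkis inequalities for boxes give the rates up to powers of $\log n$. The sharp one-dimensional arguments do not carry over, since no quantile transformation reduces the problem to a single distribution, and since $p$-variation in several variables is not superadditive \cite{Friz2011}. They are replaced below by a count of the families of cells that fit into a common grid.

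\section{Main results}\label{sec:main}

Fix $d\in\N$ and order $[0,\infty)^d$ coordinatewise. A \emph{field} is a function $f\colon[0,\infty)^d\to\R$ that is continuous from above and vanishes whenever a coordinate is $0$. A \emph{box} is a set $R=(s,t]=\prod_j(s_j,t_j]$, and $f(R)$ is the increment of $f$ over $R$, that is, the alternating sum of its values at the corners. A finite signed measure on $(0,\infty)^d$ is identified with its distribution function, which is a field. A \emph{grid} $G$ is a product of $d$ finite partitions of a bounded interval $(0,\tau]$ into intervals $(s,t]$, and its members are called \emph{cells}. For $p\geq1$, the $p$-variation in the sense of Vitali and the corresponding norm are
\begin{equation}
v_p(f)=\sup_G\sum_{R\in G}|f(R)|^p,\qquad \|f\|_{(p)}=v_p(f)^{1/p}.
\end{equation}
We have $\|f\|_\infty\leq\|f\|_{(p)}\leq\|f\|_{(q)}$ for $q\leq p$. In particular, for $d=1$ this norm is equivalent to the one used in \cite{Overgaard2019}.

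The case $p\geq2$ is handled through the convex function $\psi(x)=\int_0^x y\,\ell(1/y)^{-1}\d y$. The ratio $\psi(x)/x^2$ is non-decreasing, and
\begin{equation}\label{eq:psi}
\frac{x^2}{6\,\ell(1/x)}\leq\psi(x)\leq\frac{x^2}{\ell(1/x)}\leq x^2 .
\end{equation}
Up to constants, $\psi$ is the exact variation function of Brownian motion found by Taylor \cite{Taylor1972}. We put $v_\psi(f)=\sup_G\sum_{R\in G}\psi(|f(R)|)$ and define a norm by $\|f\|_{(\psi)}=\inf\{\lambda>0: v_\psi(f/\lambda)\leq1\}$.

A \emph{random field} $X$ is a field depending on chance such that each $X(t)$ is a random variable. All the suprema above may be restricted to grids with rational cut points, so the norms of $X$ are random variables. If $\E(\|X\|_{(q)})<\infty$, then the pointwise mean $\E(X)$ is a field and $\|\E(X)\|_{(q)}\leq\E(\|X\|_{(q)})$. Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $d$ and the exponents involved and may change from line to line.

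The benchmark is the following result of Qian \cite{Qian1998}. Only its lower bounds will be used.

\begin{prop}\label{prop:qian}
Let $d=1$ and let $F_n$ be the empirical distribution function of $n$ independent observations from the uniform distribution $F$ on $(0,1)$. For $1<p<2$, we have $v_p(F_n-F)\geq n^{1-p}$ almost surely and $\E(v_p(F_n-F))\leq Cn^{1-p}$. Moreover, $n\,v_2(F_n-F)$ is of exact order $\log\log n$ in probability.
\end{prop}

Together with the increment over $(0,1/2]$ for $p>2$, this gives
\begin{equation}\label{eq:lower}
\E(\|F_n-F\|_{(p)})\geq c\,\rho_p(n),\qquad p>1,\ n\in\N,
\end{equation}
for the uniform distribution.

Most of the work takes place in a \emph{discrete setting}. Here an integer $T\geq2$ is fixed, all intervals have endpoints in $\{0,\dots,T\}$, and grids partition $(0,T]^d$. No constant will depend on $T$. If $\cD$ is a partition of $(0,T]$ into intervals, a \emph{$\cD$-grid} is a grid whose cut points on every axis are endpoints of intervals in $\cD$. Throughout, $\eps=(\eps_1,\dots,\eps_n)$ is a vector of independent symmetric signs, and $|\cdot|$ is the Euclidean norm on $\R^n$.

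The first step is the counting argument. Its point is that $k$ cells of one grid can be chosen in far fewer ways than $k$ unrelated boxes.

\begin{lemma}\label{lem:count}
In the discrete setting, let $K,M\in\N$, let $\cD$ have at most $K$ intervals, and let $\cB$ be a collection of boxes. For $B\in\cB$, let $u(B)\in\R^n$ satisfy $|u(B)|\leq1$. Suppose that, for every $\cD$-grid $G$,
\begin{equation}\label{eq:count_cond}
\#(G\cap\cB)\leq K\quad\text{and}\quad \sum_{B'\in G\cap\cB}|\ip{u(B)}{u(B')}|\leq M\ \text{ for all }B\in G\cap\cB .
\end{equation}
For $x>0$, let $Y$ be the maximum over $\cD$-grids $G$ of the number of $B\in G\cap\cB$ with $|\ip{\eps}{u(B)}|>x$. Then $\E(Y)\leq CMKe^{-cx^2}$.
\end{lemma}

\begin{proof}
Call a subset of $\cB$ \emph{admissible} if it is contained in a $\cD$-grid. An admissible set with $k$ members has $k\leq K$. Its members remain cells when all cut points other than their own endpoints are deleted, which leaves at most $2k$ interior cut points on each axis. These can be chosen in at most $\sum_{j\leq 2k}\binom{2K}{j}\leq(eK/k)^{2k}$ ways per axis. Given the resulting grid, the $k$ members can be chosen in at most $\binom Kk\leq(eK/k)^k$ ways. Hence there are at most $(eK/k)^{Dk}$ admissible sets of size $k$, where $D=2d+1$.

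Call an admissible set $A$ of size $k$ \emph{sparse} if $\sum_{B,B'\in A}|\ip{u(B)}{u(B')}|\leq2k$. Every admissible set of size $y>(k-1)M$ has a sparse subset of size $k$. This is clear for $k=1$. For $k\geq2$, choose a subset of size $k$ uniformly at random. The terms with $B=B'$ contribute at most $k$, and the expected contribution of the other terms is at most
\[
\frac{k(k-1)}{y(y-1)}\,yM\leq k .
\]

Let $A$ be sparse of size $k$. If $|\ip{\eps}{u(B)}|>x$ for all $B\in A$, then $\ip{\eps}{\sum_{B\in A}\pm u(B)}>kx$ for some choice of signs. Each of the $2^k$ vectors $\sum_{B\in A}\pm u(B)$ has squared length at most $2k$, so by Hoeffding's inequality this event has probability at most $2^ke^{-kx^2/4}$. A union bound over the sparse sets gives
\[
\P(Y>(k-1)M)\leq(z/k)^{Dk},\qquad z=2eKe^{-x^2/(4D)},
\]
for all $k\in\N$. For $k>2z$, the right-hand side is at most $z2^{1-k}$. It follows that $\E(Y)\leq M\sum_{k\geq1}\P(Y>(k-1)M)\leq4Mz$.
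\end{proof}

Still in the discrete setting, let $w_q(f;B)$ be the maximum of $\sum_k|f(R_k)|^q$ over all families of disjoint boxes $R_k$ contained in the box $B$, whether or not they belong to a grid. We write $w_q(f)=w_q(f;(0,T]^d)$. This is the controlled variation of \cite{Friz2011}. For an interval $I$, let $I^{[j]}$ be the slab $\{t\in(0,T]^d:t_j\in I\}$, and put
\begin{equation}\label{eq:omega}
\omega_f(I)=\sum_{j=1}^d w_q(f;I^{[j]}).
\end{equation}
The function $\omega_f$ is superadditive over adjacent intervals, and $\omega_f((0,T])=d\,w_q(f)$. Two deterministic facts about these notions, Lemmas~\ref{lem:boxes} and~\ref{lem:mesh}, are proved in Appendix~\ref{app:boxes}.

The next result says that, at each scale, only a small fraction of the possible number of cells can carry an unusually large increment, however the grid is chosen.

\begin{prop}\label{prop:core}
In the discrete setting, let $1\leq q<r\leq2$, let $a_1,\dots,a_n\geq0$, and let $g_1,\dots,g_n$ be non-random fields with $w_q(g_i)\leq1$. Put
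\[
S=\sum_{i=1}^n\eps_ia_ig_i,\qquad W=\sum_{i=1}^na_i^r,\qquad \sigma(R)=\Big(\sum_{i=1}^na_i^r|g_i(R)|^q\Big)^{1/r}.
\]
For $\lambda>0$ and $L\geq1$, let $Z(\lambda,L)$ be the maximum over grids $G$ of the number of $R\in G$ with $\lambda/2<\sigma(R)\leq\lambda$ and $|S(R)|>L\lambda$. Then
\begin{equation}\label{eq:core}
\E(Z(\lambda,L))\leq CW\lambda^{-r}e^{-cL^2}.
\end{equation}
\end{prop}

\begin{proof}
Dividing each $a_i$ by $\lambda$, we may assume $\lambda=1$. Write $g(R)=(g_i(R))_{i\leq n}$ and use the seminorm $|x|_a=(\sum_ia_i^r|x_i|^q)^{1/q}$ on $\R^n$. For every grid $G$,
\begin{equation}\label{eq:total}
\sum_{R\in G}\sigma(R)^r=\sum_{R\in G}|g(R)|_a^q\leq W .
\end{equation}
Call a box $R$ \emph{relevant} if $1/2<\sigma(R)\leq1$. Such a box has $1/4<|g(R)|_a\leq1$. We may assume that one exists, and so $W>1/4$.

We begin by rounding the boxes. Apply Lemma~\ref{lem:mesh} to $\omega=\sum_ia_i^r\omega_{g_i}$, which has $\omega((0,T])\leq dW$, to obtain nested partitions $\cD_0,\cD_1,\dots$. Let $m_0$ be the least integer with $2^{m_0}\geq(16d)^qdW$. Then $m_0>0$ and $16W\leq2^{m_0}\leq CW$. For $m\geq0$, let $\pi_ms$ be the largest endpoint of $\cD_{m_0+m}$ not exceeding $s$, and let $\pi_mR$ be obtained by applying $\pi_m$ to all endpoints of the box $R$. Then $\pi_{m-1}\pi_m=\pi_{m-1}$, and $\pi_mR=R$ for large $m$.

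The interval $(\pi_ms,s]$ is either empty or contained in an interval $I\in\cD_{m_0+m}$ of length greater than one. Such an $I$ has $\omega(I)\leq2^{-m}(16d)^{-q}$. By rounding one side of $R$ at a time, we can write $g(R)-g(\pi_mR)$ as a signed sum of at most $2d$ vectors $g(B)$, where each box $B$ lies in a slab $I^{[j]}$ over such an $I$. Since $|g(B)|_a^q\leq\omega(I)$, we obtain
\begin{equation}\label{eq:round}
|g(R)-g(\pi_mR)|_a\leq\tfrac18\,2^{-m/q}.
\end{equation}
Let $\cB_m=\{\pi_mR:R\text{ relevant}\}$. By \eqref{eq:round}, every $B\in\cB_m$ has $|g(B)|_a\geq1/8$. This has two consequences. First, the members of $\cB_m$ are non-empty, so $\pi_m$ maps the relevant cells of any grid to distinct cells of a $\cD_{m_0+m}$-grid. Second, by \eqref{eq:total}, a grid has at most $64W$ cells in $\cB_m$. Both $64W$ and $\#\cD_{m_0+m}$ are at most $K_m:=2^{m_0+m+2}$.

Next, we split the increments by level of rounding and by magnitude. For $B\in\cB_m$, let $h^m(B)=g(B)-g(\pi_{m-1}B)$ if $m\geq1$, and let $h^0(B)=g(B)$. By \eqref{eq:round} and by Minkowski's inequality, respectively,
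\begin{equation}\label{eq:h}
|h^m(B)|_a\leq2^{1-m/q}\quad\text{and}\quad\sum_{B\in G\cap\cB_m}|h^m_i(B)|^q\leq2^q
\end{equation}
for every grid $G$ and every $i$. In particular, $|h_i^m(B)|\leq2$. For $k\geq0$, define $u^{m,k}(B)\in\R^n$ by
\[
u_i^{m,k}(B)=a_i\,h_i^m(B)\,\indic{2^{-k}<|h_i^m(B)|\leq2^{1-k}} .
\]
For a relevant $R$, telescoping gives
\begin{equation}\label{eq:chain}
S(R)=\sum_{m,k\geq0}\ip{\eps}{u^{m,k}(\pi_mR)}.
\end{equation}
Since $r\leq2$, the first bound in \eqref{eq:h} yields
\[
|u^{m,k}(B)|^r\leq\sum_i|u^{m,k}_i(B)|^r\leq2^{(1-k)(r-q)}|h^m(B)|_a^q\leq2^{r-k(r-q)-m}.
\]
Put $\kappa=(r-q)/(2r)$. As $r-q\leq1$, it follows that
\begin{equation}\label{eq:length}
|u^{m,k}(B)|\leq2^{1-2\kappa(m+k)}.
\end{equation}
By the second bound in \eqref{eq:h}, for each $i$ at most $4^{k+1}$ cells $B'\in G\cap\cB_m$ have $u_i^{m,k}(B')\neq0$. The absolute values of these non-zero entries are within a factor $2$ of each other. Hence, for $B\in G\cap\cB_m$,
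\begin{equation}\label{eq:gram}
\sum_{B'\in G\cap\cB_m}|\ip{u^{m,k}(B)}{u^{m,k}(B')}|\leq2\cdot4^{k+1}|u^{m,k}(B)|^2 .
\end{equation}

Finally, let $\gamma=(1-2^{-\kappa})^2$, so that $\sum_{m,k}\gamma2^{-\kappa(m+k)}=1$. If $R$ is relevant and $|S(R)|>L$, then some term of \eqref{eq:chain} exceeds $\gamma L2^{-\kappa(m+k)}$ in absolute value. Therefore $Z(1,L)\leq\sum_{m,k}Y_{m,k}$, where $Y_{m,k}$ is the variable $Y$ of Lemma~\ref{lem:count} for
\[
\cD=\cD_{m_0+m},\quad\cB=\cB_m,\quad u=2^{2\kappa(m+k)-1}u^{m,k},\quad x=\tfrac12\gamma L2^{\kappa(m+k)}.
\]
By \eqref{eq:length} and \eqref{eq:gram}, that lemma applies with $K=K_m$ and $M=2\cdot4^{k+1}$. Consequently,
\[
\E(Z(1,L))\leq CW\sum_{m,k\geq0}2^m4^k\exp\big(-cL^24^{\kappa(m+k)}\big).
\]
Since $L^24^{\kappa(m+k)}\geq(L^2+4^{\kappa(m+k)})/2$, this proves \eqref{eq:core}.
\end{proof}

We can now prove the first main result. Passing from the number of large increments to the $p$-variation by interpolation is a device of Pisier and Xu \cite{Pisier1988}. The separation of ordinary and exceptional increments at the level of the iterated logarithm follows \cite{Taylor1972} and \cite{Dudley1997}.

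\begin{theorem}\label{thm:main}
Let $d\in\N$ and $1\leq q<2$. Consider independent random fields $X_1,\dots,X_n$ with $\E(\|X_i\|_{(q)})<\infty$, and let $S_n=\sum_{i=1}^n(X_i-\E(X_i))$. Then
\begin{align}
\E(\|S_n\|_{(p)}^p)&\leq C\sum_{i=1}^n\E(\|X_i\|_{(q)}^p)\qquad\text{for }q<p<2,\label{eq:main_a}\\
\E(\|S_n\|_{(2)}^2)&\leq C\,\ell(n)\sum_{i=1}^n\E(\|X_i\|_{(q)}^2),\label{eq:main_b}\\
\E(\|S_n\|_{(\psi)}^2)&\leq C\sum_{i=1}^n\E(\|X_i\|_{(q)}^2),\label{eq:main_c}
\end{align}
and \eqref{eq:main_c} also holds with $\|S_n\|_{(p)}$ on the left for any $p>2$. In particular, if $F_n$ is the average of $n$ independent replications of a random field $X$ with mean $F$, then
\begin{equation}\label{eq:main_iid}
\E(\|F_n-F\|_{(p)})\leq C\rho_p(n)\,\E\big(\|X\|_{(q)}^{p\wedge2}\big)^{1/(p\wedge2)}
\end{equation}
for all $p>q$ and $n\in\N$. The constants depend only on $d$, $p$, and $q$.
\end{theorem}

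\begin{proof}
We start with \eqref{eq:main_a} and \eqref{eq:main_c}. By monotone convergence, it is enough to consider grids with cut points in a fixed finite set of rationals containing $0$. After relabeling, this is the discrete setting. By Lemma~\ref{lem:boxes}, it is further enough to prove the inequalities with $w_q(X_i)^{1/q}$ in place of $\|X_i\|_{(q)}$, since they may then be used with a slightly larger $q$. The usual symmetrization replaces $S_n$ by $\sum_i\eps_iX_i$ at the cost of a factor of at most $4$. Conditionally on the $X_i$, this sum is the $S$ of Proposition~\ref{prop:core} with $a_i=w_q(X_i)^{1/q}$. It thus remains to show that
\begin{equation}\label{eq:goal}
\E(v_p(S))\leq C\sum_ia_i^p\ \text{ for }q<p<2,\qquad\E(\|S\|_{(\psi)}^2)\leq C\sum_ia_i^2 .
\end{equation}

Let $J(f,\lambda)$ be the largest number of cells $R$ in a single grid with $|f(R)|>\lambda$, and let $r\in(q,2]$. By \eqref{eq:total}, a grid has at most $W\lambda^{-r}$ cells with $\sigma(R)>\lambda$. Cells with $\sigma(R)=0$ have $S(R)=0$. Hence $J(S,\lambda)\leq W\lambda^{-r}+\sum_{j\geq0}Z(2^{-j}\lambda,2^j)$, and \eqref{eq:core} gives
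\begin{equation}\label{eq:weak}
\E(J(S,\lambda))\leq C\sum_i(a_i/\lambda)^r .
\end{equation}
Now fix $r\in(q,p)$ and write $S=S'+S''$, where $S'$ consists of the terms with $a_i>\lambda$. We have $J(S,2\lambda)\leq J(S',\lambda)+J(S'',\lambda)$. Using \eqref{eq:weak} with exponent $r$ for $S'$ and with exponent $2$ for $S''$, we find
\[
\begin{aligned}
\E(v_p(S))&\leq2^pp\int_0^\infty\lambda^{p-1}\E(J(S,2\lambda))\d\lambda\\
&\leq C\sum_i\Big(a_i^r\int_0^{a_i}\lambda^{p-1-r}\d\lambda+a_i^2\int_{a_i}^\infty\lambda^{p-3}\d\lambda\Big)\leq C\sum_ia_i^p ,
\end{aligned}
\]
where terms with $a_i=0$ are omitted. This is the first part of \eqref{eq:goal}.

For the second part, take $r=2$ and assume by homogeneity that $W=1$, so that $\sigma\leq1$. Let $L_j^2=\max(1,4/c)\log(j+3)$, with $c$ from \eqref{eq:core}. Consider a cell with $2^{-j-1}<\sigma(R)\leq2^{-j}$, where $j\geq0$. If $|S(R)|\leq L_j2^{-j}$, then \eqref{eq:psi} gives
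\[
\psi(|S(R)|)\leq\frac{L_j^24^{-j}}{\ell(2^j/L_j)}\leq C\sigma(R)^2 .
\]
By \eqref{eq:total}, such cells contribute at most $C$ in any grid. Each remaining cell has $2^kL_j2^{-j}<|S(R)|\leq2^{k+1}L_j2^{-j}$ for some $k\geq0$. Since $\psi(x)\leq x^2$, we obtain
\[
\begin{aligned}
\E(v_\psi(S))&\leq C+\sum_{j,k\geq0}4^{k+1-j}L_j^2\,\E(Z(2^{-j},2^kL_j))\\
&\leq C+C\sum_{j,k\geq0}4^kL_j^2e^{-c4^kL_j^2}\leq C+C\sum_{j\geq0}e^{-cL_j^2/2}\leq C .
\end{aligned}
\]
As $\psi(x/\lambda)\leq\psi(x)/\lambda^2$ for $\lambda\geq1$, we have $\|S\|_{(\psi)}^2\leq\max(1,v_\psi(S))$. This completes the proof of \eqref{eq:main_a} and \eqref{eq:main_c}.

The other statements follow from comparisons of norms. Suppose $\|f\|_{(\psi)}\leq1$. Then all increments of $f$ are bounded by $\psi^{-1}(1)$, and $x^p\leq C\psi(x)$ in that range when $p>2$. Hence $\|\cdot\|_{(p)}\leq C\|\cdot\|_{(\psi)}$ for $p>2$. Suppose in addition that $\|f\|_{(q)}\leq n^{1/2}$, and let $\delta=n^{-q/(4-2q)}$. In any grid, the cells with $|f(R)|\leq\delta$ contribute at most $\delta^{2-q}n^{q/2}=1$ to $\sum_R f(R)^2$. By \eqref{eq:psi}, the others contribute at most $6\,\ell(1/\delta)\leq C\ell(n)$. By homogeneity, every field therefore satisfies
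\[
\|f\|_{(2)}^2\leq C\ell(n)\big(\|f\|_{(\psi)}^2+n^{-1}\|f\|_{(q)}^2\big).
\]
Since $\E(\|S_n\|_{(q)}^2)\leq4n\sum_i\E(\|X_i\|_{(q)}^2)$, this gives \eqref{eq:main_b}. Jensen's inequality then gives \eqref{eq:main_iid}.
\end{proof}

The rates in \eqref{eq:main_iid} are optimal for every $d$. This is seen from \eqref{eq:lower} by taking the uniform distribution on $(0,1)^d$ and grids that subdivide only the first axis.

The condition $q<p$ cannot be relaxed either, because the law of large numbers itself fails for $q=p$. Let $d=1$ and $p>1$, let $\phi$ be the distance to the nearest integer, and let $\xi_0,\xi_1,\dots$ be independent symmetric signs. The Takagi-type series $X(t)=\sum_k\xi_k2^{-k/p}\phi(2^k(t\wedge1))$ has mean zero. It is H\"older continuous of order $1/p$ with a non-random constant, so $\|X\|_{(p)}$ is bounded. Almost surely, there is a $k$ such that $\xi_k=1$ in all of $n$ replications. On each dyadic subinterval of $[0,1]$ of length $2^{-k}$, the value of $F_n$ at the midpoint then exceeds the mean of its values at the endpoints by $2^{-k/p}/2$. Hence $\|F_n\|_{(p)}\geq1/2$ almost surely for every $n$.

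A standard truncation argument turns \eqref{eq:main_a} into an almost sure bound.

\begin{theorem}\label{thm:as}
Let $1\leq q<p<2$, and let $F_n$ be the average of the first $n$ of a sequence of independent replications of a random field $X$ with mean $F$. If $\E(\|X\|_{(q)}^p)<\infty$, then, almost surely,
\[
\limsup_{n\to\infty}n^{\frac{p-1}p}\|F_n-F\|_{(p)}\leq C\,\E(\|X\|_{(q)}^p)^{1/p}.
\]
\end{theorem}

\begin{proof}
Write $A=\|X\|_{(q)}$ and let $m$ run through the powers of $2$. For a given $m$, put $Y_i=X_i\indic{\|X_i\|_{(q)}^p\leq m}$ and $V_m=\max_{n\leq m}\|\sum_{i\leq n}(Y_i-\E(Y_i))\|_{(p)}$. Doob's inequality and \eqref{eq:main_a} give $\E(V_m)\leq C(m\E(A^p))^{1/p}$. The Efron--Stein inequality gives $\Var(V_m)\leq2m\E(A^2\indic{A^p\leq m})$, and so $\sum_mm^{-2/p}\Var(V_m)\leq C\E(A^p)$. It follows that $V_m-\E(V_m)=o(m^{1/p})$ almost surely.

Since $\sum_mm\P(A^p>m)<\infty$, we almost surely have $Y_i=X_i$ for all $i\leq m$ once $m$ is large. Also,
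\[
m\|\E(X_1-Y_1)\|_{(p)}\leq m\E(A\indic{A^p>m})\leq m^{1/p}\E(A^p\indic{A^p>m})=o(m^{1/p}).
\]
The result follows by considering $m/2<n\leq m$.
\end{proof}

A counting process $N$ on the line has $\|N\|_{(1)}=N(\infty)$. For $1<p<2$, the condition $\E(N(\infty)^p)<\infty$ can therefore replace both the moment condition of Theorem~3 and the boundedness condition of Theorem~4 in \cite{Overgaard2019}. It is also necessary for the almost sure bound. That bound forces $N_n(\infty)=O(n^{1/p})$ almost surely, and the Borel--Cantelli lemma then gives the moment.

We now leave Euclidean space. Let $\cX$ be a measurable space, and let $\cH$ be a countable class of measurable sets which contains a set other than $\emptyset$ and $\cX$. A finite subclass $\cH'$ partitions $\cX$ into \emph{atoms}, two points being in the same atom when they belong to the same members of $\cH'$. For a finite signed measure $\alpha$, define
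\begin{equation}
\|\alpha\|_{p,\cH}=\sup_{\cH'\subseteq\cH\text{ finite}}\Big(\sum_{A\text{ atom of }\cH'}|\alpha(A)|^p\Big)^{1/p}.
\end{equation}
When $\cX=(0,\infty)^d$ and $\cH$ consists of the sets $\{x:x_j\leq t\}$ with $t$ rational, this is $\|\alpha\|_{(p)}$. With $P_n$ denoting the empirical measure of $n$ independent observations from $P$, the worst-case error is
\[
\Delta_{n,p}(\cH)=\sup_P\E(\|P_n-P\|_{p,\cH}),
\]
where $P$ ranges over all probability measures on $\cX$.

The \emph{star number} of $\cH$ \cite{Hanneke2015} is the supremum of those $s$ for which there are distinct points $x_1,\dots,x_s$ and sets $H_0,\dots,H_s\in\cH$ such that
\begin{equation}\label{eq:star}
(H_i\mathbin{\triangle}H_0)\cap\{x_1,\dots,x_s\}=\{x_i\},\qquad i=1,\dots,s.
\end{equation}
Its connection with grids comes from a result in graph theory, Theorem~2.1 of Atminas \cite{Atminas2022}. We state it for the bipartite graph of incidences between points and sets.

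\begin{prop}\label{prop:atminas}
For every $k\in\N$ there is a $b\in\N$ with the following property. Let $\cH_0$ be a class of subsets of a finite set $\cX_0$. Suppose there are no $x_1,\dots,x_k\in\cX_0$ and $H_1,\dots,H_k\in\cH_0$ such that $x_i\in H_j$ exactly when $i=j$, and none such that $x_i\in H_j$ exactly when $i\neq j$. Then there are partitions $\cX_0=\cX_1\cup\dots\cup\cX_b$ and $\cH_0=\cH_1\cup\dots\cup\cH_b$, with empty parts allowed, such that $\{H\cap\cX_i:H\in\cH_j\}$ is totally ordered by inclusion for all $i,j\in\{1,\dots,b\}$.
\end{prop}

The second main result determines the order of the worst-case error for every class and every $p>1$.

\begin{theorem}\label{thm:star}
Let $1<p<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\cH$ is finite, then $\Delta_{n,p}(\cH)\asymp n^{-1/2}$.
\item If $\cH$ is infinite and has finite star number, then $\Delta_{n,p}(\cH)\asymp\rho_p(n)$.
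\item If $\cH$ has infinite star number, then $1/4\leq\Delta_{n,p}(\cH)\leq2$ for all $n$.
\end{enumerate}
The implied constants depend only on $\#\cH$ in (a), and only on $p$ and the star number in (b).
\end{theorem}

\begin{proof}
In (a), the norm is at most the sum of $|(P_n-P)(A)|$ over the finitely many atoms $A$ of $\cH$, which gives the upper bound. For the lower bound, let $P$ be uniform on two points separated by a member of $\cH$.

In (c), the upper bound is trivial. For the lower bound, take points and sets as in \eqref{eq:star} with $s=2n$, and let $P$ be uniform on the points. Given the sample, let $\cH'$ consist of $H_0$ and those $H_i$ for which $x_i$ was observed. The intersection of the members of $\cH'$ and the intersection of their complements are each empty or an atom of $\cH'$. Neither contains an observed point, and together they contain all the unobserved $x_i$. One of them therefore has $P_n$-measure $0$ and $P$-measure at least $1/4$.

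In (b), let $s$ be the star number. Either configuration excluded in Proposition~\ref{prop:atminas} would produce a star of size $k-1$ on $x_1,\dots,x_{k-1}$, with $H_k$ in the role of $H_0$. The proposition thus applies with $k=s+2$ to any finite $\cH_0\subseteq\cH$, regarded as a class of sets of its own atoms. We obtain a partition of $\cX$ into measurable sets $\cX_1,\dots,\cX_b$ and a partition of $\cH_0$ into $\cH_1,\dots,\cH_b$, where $b$ depends only on $s$.

Define $\varphi\colon\cX\to\N^b$ by $\varphi_j(x)=1+\#\{H\in\cH_j:x\in H\}$. Because the traces of $\cH_j$ on $\cX_i$ are nested, each $H\in\cH_j$ satisfies
\[
H\cap\cX_i=\{x\in\cX_i:\varphi_j(x)>t\},\qquad t=\#\{H'\in\cH_j:H'\supseteq H\cap\cX_i\}.
\]
For any $\cH'\subseteq\cH_0$, the non-empty traces on $\cX_i$ of the atoms of $\cH'$ are therefore the preimages in $\cX_i$ under $\varphi$ of distinct cells of a grid in dimension $b$. Let $\xi$ have distribution $P$, and consider the random fields
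\[
X^{(i)}(t)=\indic{\xi\in\cX_i,\ \varphi(\xi)\leq t},\qquad t\in[0,\infty)^b,
\]
with means $F^{(i)}$ and sample averages $F^{(i)}_n$. Minkowski's inequality gives
\[
\|P_n-P\|_{p,\cH_0}\leq\sum_{i=1}^b\|F_n^{(i)}-F^{(i)}\|_{(p)} .
\]
As $\|X^{(i)}\|_{(1)}\leq1$, Theorem~\ref{thm:main} with $d=b$ and $q=1$ bounds the expectation by a constant multiple of $\rho_p(n)$. The constant depends on neither $P$ nor $\cH_0$, so the upper bound follows by letting $\cH_0$ increase to $\cH$.

For the lower bound, note that a set is determined by its traces on $\cX_1,\dots,\cX_b$. If each of the $b^2$ chains of traces has at most $m$ distinct members, then $\#\cH_0\leq bm^b$. Since $\cH$ is infinite, strictly increasing chains of traces of every length must occur. For every $m$, there are consequently points $x_1,\dots,x_m$ and sets $H_1,\dots,H_m\in\cH$ with $x_i\in H_j$ exactly when $i\leq j$. Let $P$ be uniform on these points. Then $\|P_n-P\|_{p,\{H_1,\dots,H_m\}}$ is distributed as the norm $\|F_n-F\|_{(p)}$ of Proposition~\ref{prop:qian} with the cut points restricted to multiples of $1/m$. Letting $m$ tend to infinity through powers of $2$, we conclude from monotone convergence and \eqref{eq:lower} that $\Delta_{n,p}(\cH)\geq c\rho_p(n)$.
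\end{proof}

\section{Application in a multivariate recurrent events setting}

Suppose each event experienced by a study participant is recorded as a point in $(0,\infty)^d$. The coordinates may be different time scales, such as age and time since diagnosis, or a time together with some marks. Let $N(t)$ be the number of points in $(0,t]$ and let $N(\infty)$ be their total number, so that $\|N\|_{(1)}=N(\infty)$. A product $N_1(t_1)\cdots N_d(t_d)$ of ordinary counting processes is also of this form, so joint moment functions are included. The target of estimation is $\mu(t)=\E(N(t))$.

\begin{example}
With $n$ completely observed independent replications, $\mu$ is estimated by their average $\hat\mu_n$. Theorem~\ref{thm:main} gives $\E(\|\hat\mu_n-\mu\|_{(p)})=O(\rho_p(n))$ for $p>1$ whenever $N(\infty)$ has a moment of order $p\wedge2$. Nothing is assumed about the dependence between the events of a participant or between the coordinates of an event.

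The case $p=2$ has a direct interpretation. Suppose the mean numbers of events are reported in a $d$-way table, formed by cutting each coordinate into intervals. If the table is fixed in advance, the expected sum of squared errors over its cells is at most $\E(N(\infty)^2)/n$. If the number and positions of the cut points are chosen after inspecting the data, in any way at all, \eqref{eq:main_b} shows that this bound grows by no more than a factor $C\ell(n)$.

It matters that the cuts are parallel to the axes. Half-planes in $\R^2$ form a Vapnik--Chervonenkis class, but their star number is infinite, as is seen from points on a circle. By Theorem~\ref{thm:star}, no distribution-free bound tending to zero exists for tables formed by oblique cuts.
\end{example}

\begin{example}
Suppose an event at $u$ is observed only if $u\leq U$, where the censoring vector $U\in(0,\infty)^d$ is observed and independent of $N$. Let $\tilde N(\d u)=\indic{U\geq u}N(\d u)$ and $K(u)=\P(U\geq u)$. The mean $\nu$ of $\tilde N$ satisfies $\nu(\d u)=K(u)\mu(\d u)$. With $\hat\nu_n$ and $\hat K_n$ denoting the empirical versions of $\nu$ and $K$, the analogue of the estimator in Example~6 of \cite{Overgaard2019} is
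\[
\hat\mu_n(s)=\int_{(0,s]}\frac1{\hat K_n(u)}\hat\nu_n(\d u).
\]
Fix $t$ with $K(t)>0$ and $p\in(1,2)$ with $\E(N(t)^p)<\infty$. Let $\alpha_n$ be the empirical measure of $U_1,\dots,U_n$ minus the distribution of $U$, and let $\beta_n(\d u)=\indic{u\leq t}K(u)^{-2}(\hat\nu_n-\nu)(\d u)$. Both are centered averages of independent random measures. By Theorem~\ref{thm:main} with $q=1$, both have $p$-variation norm $O_{\P}(n^{(1-p)/p})$.

When $\hat K_n(t)>0$, expanding $1/\hat K_n$ around $1/K$ gives, for $s\leq t$, the identity
\[
\hat\mu_n(s)-\mu(s)=\frac1n\sum_{i=1}^n\dot\mu_i(s)-\int_{(0,s]}(\hat K_n-K)\d\beta_n+\int_{(0,s]}\frac{(\hat K_n-K)^2}{K^2\hat K_n}\d\hat\nu_n,
\]
where the influence function is
\[
\dot\mu_i(s)=\int_{(0,s]}\frac{\indic{U_i\geq u}}{K(u)}(N_i-\mu)(\d u).
\]
Here $(\hat K_n-K)(u)=\alpha_n([u,\infty))$, which is at most $\|\alpha_n\|_{(p)}$ in absolute value. The last integral in the identity is therefore at most $\|\alpha_n\|_{(p)}^2\hat\nu_n(t)/(K(t)^2\hat K_n(t))$. Restriction to $(0,s]$ does not increase the $p$-variation, so Lemma~\ref{lem:young} of Appendix~\ref{app:young} bounds the other integral by $C\|\alpha_n\|_{(p)}\|\beta_n\|_{(p)}$. We conclude that
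\[
\sup_{s\leq t}\Big|\hat\mu_n(s)-\mu(s)-\frac1n\sum_{i=1}^n\dot\mu_i(s)\Big|=O_{\P}\big(n^{2(1-p)/p}\big).
\]
This is the order of remainder obtained in \cite{Overgaard2019} for $d=1$, now in every dimension. It is $o_{\P}(n^{-1/2})$ for $p>4/3$. If $N(t)$ is square integrable, $\sqrt n(\hat\mu_n(s)-\mu(s))$ is thus asymptotically normal with mean zero and variance $\Var(\dot\mu_1(s))$.
\end{example}

\section{Concluding remarks}

The requirement that fields vanish on the coordinate hyperplanes is only a normalization. Any function on $[0,\infty)^d$ that is continuous from above is the sum of a constant and one field for each non-empty set of coordinates. Applying Theorem~\ref{thm:main} to each of these gives the same rates for $p$-variation in the sense of Hardy and Krause.

Through Lemma~\ref{lem:boxes}, the results also give bounds when the supremum is taken over all families of disjoint boxes. The rate is unchanged for $p>2$, while a factor $n^\delta$, for an arbitrary $\delta>0$, is lost for $p\leq2$. The exact order for that larger norm is not determined here.

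No attempt has been made to optimize the dependence of the constants on the dimension or the star number, and the bound on $b$ in \cite{Atminas2022} is doubly exponential. Fields that have bounded $q$-variation only for some $q\geq2$ have not been considered, nor has the differentiability of multiparameter product integrals.

\appendix

\section{Disjoint boxes and nested partitions}\label{app:boxes}

Both results of this appendix concern the discrete setting. For $d=2$, the first is due to Friz and Victoir \cite{Friz2011}. The proof below uses the dyadic decomposition known from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:boxes}
If $1\leq q<q'$, then $w_{q'}(f)^{1/q'}\leq C\|f\|_{(q)}$ for every field $f$.
\end{lemma}

\begin{proof}
Let $R_1,R_2,\dots$ be finitely many disjoint boxes, ordered so that $|f(R_k)|$ is non-increasing, and fix $k$. The endpoints of $R_1,\dots,R_k$ cut each axis into at most $2k+1$ pieces. Grouping consecutive pieces into dyadic blocks gives $h=1+\lceil\log_2(2k+1)\rceil$ partitions of that axis. Any union of consecutive pieces is a disjoint union of blocks, with at most two from each partition.

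Taking products, we obtain $h^d$ grids such that each $R_i$ with $i\leq k$ is a disjoint union of cells, with at most $2^d$ from each grid. No cell is used for two different boxes. Minkowski's inequality now gives
\[
k^{1/q}|f(R_k)|\leq\Big(\sum_{i\leq k}|f(R_i)|^q\Big)^{1/q}\leq(2h)^d\|f\|_{(q)} .
\]
The resulting bounds on $|f(R_k)|^{q'}$ are summable in $k$ because $q'>q$.
\end{proof}

\begin{lemma}\label{lem:mesh}
Let $\omega\geq0$ be a function of intervals with $\omega(\emptyset)=0$ and $\omega((s,t])+\omega((t,u])\leq\omega((s,u])$. There are partitions $\cD_0=\{(0,T]\},\cD_1,\cD_2,\dots$ such that:
\begin{enumerate}[label=(\alph*)]
\item each interval of $\cD_m$ is a union of at most three intervals of $\cD_{m+1}$;
\item $\#\cD_m<2^{m+1}$, and all intervals of $\cD_m$ have length one for large $m$;
\item each $I\in\cD_m$ of length greater than one has $\omega(I)\leq2^{-m}\omega((0,T])$.
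\end{enumerate}
\end{lemma}

\begin{proof}
To pass from $\cD_m$ to $\cD_{m+1}$, keep the intervals of length one. For any other $I=(s,t]$, let $z$ be the least integer in $I$ with $\omega((s,z])\geq\omega(I)/2$, and replace $I$ by those of $(s,z-1]$, $(z-1,z]$, and $(z,t]$ that are non-empty. On the first and the last of these, $\omega$ is at most $\omega(I)/2$, which gives (c). By induction, $\cD_m$ has at most $2^m$ intervals of length greater than one, so $\#\cD_{m+1}\leq\#\cD_m+2^{m+1}$. The new intervals are strictly shorter than $I$, and (b) follows.
\end{proof}

\section{A bound for integrals}\label{app:young}

The following is a form of Young's inequality in several variables, which goes back to Towghi \cite{Towghi2002}; see also \cite{Friz2011}. A proof is included to cover any dimension and measures with common atoms.

\begin{lemma}\label{lem:young}
For $1\leq p<2$ and finite signed measures $\alpha$ and $\beta$ on $(0,\infty)^d$,
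\[
\Big|\int\alpha([u,\infty))\,\beta(\d u)\Big|\leq C\|\alpha\|_{(p)}\|\beta\|_{(p)} .
\]
\end{lemma}

\begin{proof}
The integral equals $(\beta\otimes\alpha)(\{(x,y):x\leq y\})$. Restricting the measures to $(0,k]^d$ and rounding all coordinates up to multiples of $2^{-k}$ does not increase their $p$-variations. By dominated convergence as $k\to\infty$, and after rescaling, we may therefore work in the discrete setting with measures on $\{1,\dots,T\}^d$. Fix $q\in(p,2)$. By Lemma~\ref{lem:boxes}, it suffices to bound the integral by a constant when $w_q(\alpha)\leq1$ and $w_q(\beta)\leq1$.

Apply Lemma~\ref{lem:mesh} to $\omega_\alpha+\omega_\beta$, defined as in \eqref{eq:omega}. On one axis, the set of integer pairs $x\leq y$ is a disjoint union of products $I\times I'$. Here, for some $m\geq1$, the intervals $I,I'\in\cD_m$ are parts of the same interval of $\cD_{m-1}$ of length greater than one, and either $I$ lies to the left of $I'$ or $I=I'$ has length one. For each $m$, sort these pairs into at most six types according to the positions of $I$ and $I'$ among the parts. Within a type, the intervals $I$ are disjoint, and so are the intervals $I'$.

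Choose a level $m_j$ and a type on each axis, and put $m=\max_jm_j$. The corresponding part of the integral has the form $\sum_k\beta(R_k)\alpha(R_k')$, where the boxes $R_k$ are disjoint and so are the boxes $R_k'$. Each of them lies in a slab over an interval of $\cD_{m-1}$ of length greater than one. Hence $|\beta(R_k)|^q$ and $|\alpha(R_k')|^q$ are at most $4d2^{-m}$, and each has sum at most $1$ over $k$. The Cauchy--Schwarz inequality gives
\[
\Big|\sum_k\beta(R_k)\alpha(R_k')\Big|\leq(4d2^{-m})^{(2-q)/q}.
\]
At most $(6m)^d$ choices have a given value of $m$, so the sum of these bounds is finite.
\end{proof}

\end{document}
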